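# Sharp relaxation conditions for strong convergence in the split feasibility and fixed point problem with a Lipschitz pseudocontraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao, Agarwal, Postolache and Liou proved the strong convergence of a Halpern–Ishikawa algorithm for a consistent split feasibility and fixed point problem in Hilbert spaces, with one nonexpansive mapping and one $L$-Lipschitz pseudocontraction, $L>1$. We determine exactly how far their condition on the two Ishikawa parameters can be relaxed. If all their other hypotheses are kept, the parameters may vary freely in a compact subset of $(0,1)^2$ if and only if every pair $(\beta,\gamma)$ in it satisfies
$$\beta(1+2\gamma+\gamma^2L^2)<2\gamma\quad\text{and}\quad\beta(1-\gamma L)^2\le 2\gamma(1-\gamma-\gamma L).$$
For Lipschitz $\kappa$-quasi-pseudocontractive mappings satisfying the demiclosedness principle, we find the corresponding region up to its boundary, and the exact range of $\kappa>1$ for which it is nonempty. For $\kappa=1$ we also give vanishing parameters that depend on neither $L$ nor the norm of the linear operator.

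**MSC:** 47J25; 47H09; 65J15; 90C25

**Keywords:** split feasibility problem; fixed point problem; pseudocontractive mapping; Ishikawa iteration; sharp parameter range

## 1 Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets, and $A:H_1\to H_2$ is a nonzero bounded linear operator. Given mappings $T:H_1\to H_1$ and $S:H_2\to H_2$, we consider the problem

$$\text{find } x^*\in C\cap \operatorname{Fix}(T)\text{ with } Ax^*\in Q\cap\operatorname{Fix}(S),\tag{1.1}$$

and we write $\Gamma$ for its solution set. Two special cases are classical.

(i) If $S$ and $T$ are identity mappings, (1.1) is the split feasibility problem of Censor and Elfving [1].

(ii) If $C=H_1$ and $Q=H_2$, it is the split common fixed point problem of Censor and Segal [2].

The basic method for (i) is Byrne's CQ algorithm [3],
$$x_{n+1}=P_C\big(x_n-\delta A^*(I-P_Q)Ax_n\big).$$
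In [2] the two projections are replaced by $T$ and $S$. That iteration can fail when $T$ is only pseudocontractive, and one then uses Ishikawa's operator [4]

$$K=(1-\beta)I+\beta T\big((1-\gamma)I+\gamma T\big).\tag{1.2}$$

Yao, Agarwal, Postolache and Liou [5] combined (1.2) with Halpern's anchoring [6]:

$$\begin{cases}u_n=P_C\big[\alpha_nu+(1-\alpha_n)(x_n-\delta A^*(I-SP_Q)Ax_n)\big],\\ x_{n+1}=(1-\beta_n)u_n+\beta_nT\big((1-\gamma_n)u_n+\gamma_nTu_n\big).\end{cases}\tag{1.3}$$

Their main theorem assumes that $S$ is nonexpansive, $T$ is an $L$-Lipschitz pseudocontraction with $L>1$, $\Gamma\ne\emptyset$ and $0<\delta<1/\|A\|^2$. It states that $x_n\to P_\Gamma u$ provided that

(C1) $\alpha_n\to0$;

(C2) $\sum_n\alpha_n=\infty$;

(C3) $0<a<\beta_n<c<\gamma_n<b<\gamma^*:=\dfrac1{1+\sqrt{1+L^2}}$.

Condition (C3) comes from Ishikawa's estimate, in which the coefficients $\gamma-\beta$ and $1-2\gamma-\gamma^2L^2$ are made nonnegative separately. Later papers treated quasi-pseudocontractive mappings and more general split problems under conditions of the same form [7, 8]; see also [9]. Self-adaptive rules such as that of [10] avoid the use of $\|A\|$.

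Related step size questions have been studied for extragradient methods under the weak Minty condition $\langle Fx,x-p\rangle\ge-\rho\|Fx\|^2$ of [11]. If $F$ is $L_F$-Lipschitz, Pethick et al. [12] obtain the range $\rho<1/(2L_F)$ and show with a planar linear example that it is tight for their constant step scheme. Methods with inner loops reach $\rho<1/L_F$ [13, 14]. These results concern other algorithms. To our knowledge, the exact range of parameters for (1.3) has not been determined.

This paper determines that range. Our main result, Theorem 3.5, says that (C3) can be replaced by the requirement that $(\beta_n,\gamma_n)$ lie in a compact set $\Omega\subset(0,1)^2$, all other hypotheses of [5] being unchanged, if and only if each $(\beta,\gamma)\in\Omega$ satisfies

$$\gamma<\frac1{1+L},\qquad \beta<\frac{2\gamma}{1+2\gamma+\gamma^2L^2},\qquad \beta\le\frac{2\gamma(1-\gamma-\gamma L)}{(1-\gamma L)^2}.\tag{1.4}$$

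Thus neither $\beta_n\le\gamma_n$ nor $\gamma_n<\gamma^*$ is necessary. The necessity of the last inequality in (1.4) rests on a nonlinear planar construction. Convergence in its equality case rests on a Lyapunov function that also contains the fixed point residual.

The same tools give three further results.

* For Lipschitz $\kappa$-quasi-pseudocontractive $T$ with $I-T$ demiclosed at zero, we find the admissible region up to its boundary. For $\kappa>1$ it is nonempty exactly when $\kappa(\kappa-1)+L^2(\kappa-1)^2<1$ (Theorem 3.6).
* For constant parameters in an explicit set that extends beyond (1.4), we locate the critical value of $\delta\|A\|^2$ (Theorem 3.7).
* For Lipschitz pseudocontractions, suitable vanishing parameters work for all $L$ and all $A$ at once, and we identify the power laws that do so (Corollary 3.9).

The necessity of (1.4) refers to a theorem which, like that of [5], is valid for every $\delta\in(0,1/\|A\|^2)$. Remark 3.8 lists the pairs that we leave undecided when a single value of $\delta\|A\|^2$ is prescribed.

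## 2 Preliminaries

Let $H$ be a real Hilbert space, let $T:H\to H$, and put $F=I-T$. The mapping $T$ is *pseudocontractive* if $\langle Tx-Ty,x-y\rangle\le\|x-y\|^2$ for all $x,y$, that is, if $F$ is monotone.

For $\kappa\ge0$, we call $T$ *$\kappa$-quasi-pseudocontractive* if $\operatorname{Fix}(T)\neq\emptyset$ and
$$\|Tx-p\|^2\le\|x-p\|^2+\kappa\|x-Tx\|^2\qquad(x\in H,\ p\in\operatorname{Fix}(T)).$$
This inequality is equivalent to

$$2\langle Fx,x-p\rangle\ge(1-\kappa)\|Fx\|^2.\tag{2.1}$$

The cases $\kappa=0$, $\kappa<1$ and $\kappa=1$ give the quasi-nonexpansive, demicontractive and quasi-pseudocontractive mappings. For $\kappa>1$, (2.1) is the weak Minty condition with $\rho=(\kappa-1)/2$. We say that $F$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $Fx_n\to0$ imply $Fx=0$.

For $L>1$ we use two classes of mappings:

* $\mathcal P_L$ consists of the $L$-Lipschitz pseudocontractions that have a fixed point;
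* $\mathcal Q_{L,\kappa}$ consists of the $L$-Lipschitz $\kappa$-quasi-pseudocontractive mappings $T$ for which $I-T$ is demiclosed at zero.

The following facts are standard [15]. The fixed point set of a quasi-nonexpansive mapping on $H$ is closed and convex. If $D\subset H$ is closed and convex and $p\in D$, then

$$\langle x-P_Dx,p-P_Dx\rangle\le0,\qquad\|P_Dx-p\|^2\le\|x-p\|^2-\|x-P_Dx\|^2.\tag{2.2}$$

For all $x,y\in H$,

$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle.\tag{2.3}$$

**Lemma 2.1** ([16]) *If $T:H\to H$ is a continuous pseudocontraction, then $I-T$ is demiclosed at zero.*

In particular $\mathcal P_L\subset\mathcal Q_{L,1}$. The lemma also applies to nonexpansive mappings.

**Lemma 2.2** ([17]) *Let $E_n\ge0$ satisfy $E_{n+1}\le(1-\alpha_n)E_n+\epsilon_n$, where $\alpha_n\in(0,1)$ and $\sum\alpha_n=\infty$. If $\limsup\epsilon_n/\alpha_n\le0$ or $\sum|\epsilon_n|<\infty$, then $E_n\to0$.*

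We now prove three lemmas on the operator $K$ of (1.2), with $\beta,\gamma\in(0,1)$. For given $L$ and $\kappa$, define

$$\Phi(t;\beta,\gamma)=2\gamma(1-\gamma+\gamma t)+(1-\kappa)\big[\gamma+(1-\gamma+\gamma t)^2\big]-\beta(1+\gamma t)^2,$$

$$\varphi(\beta,\gamma)=\min_{|t|\le L}\Phi(t;\beta,\gamma).$$

Define also

$$\psi_1(\beta,\gamma)=2\gamma-\beta(1+2\gamma+\gamma^2L^2),\qquad\psi_2(\beta,\gamma)=2\gamma(1-\gamma-\gamma L)-\beta(1-\gamma L)^2,$$

and $\psi=\min\{\psi_1,\psi_2\}$. The inequality $\psi_2\ge0$ forces $\gamma<1/(1+L)$, so (1.4) says precisely that $\psi_1>0$ and $\psi_2\ge0$. Direct computation gives

$$\psi_1-\psi_2=2\gamma(1+L)(\gamma-\beta),\qquad\psi_2(\gamma,\gamma)=\gamma(1-2\gamma-\gamma^2L^2).\tag{2.4}$$

The last expression has the sign of $\gamma^*-\gamma$. When $\kappa=1$, the function $\Phi$ is concave in $t$, and

$$\Phi(-L;\beta,\gamma)=\psi_2(\beta,\gamma),\qquad\varphi(\beta,\gamma)=2\gamma(1-\gamma)-\beta(1+\gamma^2L^2)-2\gamma L|\gamma-\beta|.\tag{2.5}$$

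The first lemma treats $K$ in the way extragradient steps with two step sizes are treated in [11, 12].

**Lemma 2.3** *Let $T\in\mathcal Q_{L,\kappa}$ and $p\in\operatorname{Fix}(T)$. Then*

$$\|Kx-p\|^2\le\|x-p\|^2-\beta\varphi(\beta,\gamma)\|Fx\|^2\qquad(x\in H).\tag{2.6}$$

*If $T\in\mathcal P_L$, then (2.6) holds with $\psi$ in place of $\varphi$.*

*Proof* Put $a=Fx$, $y=x-\gamma a$, $b=Fy$ and $d=x-Ty=\gamma a+b$. Then $Kx=x-\beta d$. We may assume $a\ne0$. Since
$$\langle d,x-p\rangle=\gamma\langle a,x-p\rangle+\langle b,y-p\rangle+\gamma\langle a,b\rangle,$$
inequality (2.1) at $x$ and at $y$ gives

$$\|x-p\|^2-\|Kx-p\|^2\ge\beta\Big[2\gamma\langle a,b\rangle+(1-\kappa)\big(\gamma\|a\|^2+\|b\|^2\big)-\beta\|d\|^2\Big].\tag{2.7}$$

Write $Tx-Ty=\gamma(ta+h)$ with $t\in\mathbb R$ and $h\perp a$. The Lipschitz condition gives $|t|\le L$ and $\|h\|^2\le(L^2-t^2)\|a\|^2$. Moreover,
$$b=(1-\gamma+\gamma t)a+\gamma h,\qquad d=(1+\gamma t)a+\gamma h.$$
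Hence the bracket in (2.7) equals
$$\Phi(t;\beta,\gamma)\|a\|^2+(1-\kappa-\beta)\gamma^2\|h\|^2.$$

If $1-\kappa-\beta\ge0$, this is at least $\varphi\|a\|^2$. Otherwise it is at least $\ell(t)\|a\|^2$, where
$$\ell(t)=\Phi(t;\beta,\gamma)+(1-\kappa-\beta)\gamma^2(L^2-t^2).$$
The function $\ell$ is affine and agrees with $\Phi$ at $t=\pm L$. Therefore $\ell(t)\ge\varphi$, which proves (2.6).

If $T\in\mathcal P_L$, take $\kappa=1$. Pseudocontractivity at the pair $x,y$ gives $t\le1$. Since $\ell(1)=\psi_1$ and $\ell(-L)=\psi_2$, we get $\ell(t)\ge\psi$. □

Suppose that the coefficient $\varphi$, or $\psi$ when $T\in\mathcal P_L$, is positive for some pair $(\beta,\gamma)$. Then $\operatorname{Fix}(K)=\operatorname{Fix}(T)$ and $K$ is quasi-nonexpansive, so $\operatorname{Fix}(T)$ is closed and convex. For $\kappa=1$, any pair with $\beta=\gamma<\gamma^*$ has this property. We also record that, for all $\beta,\gamma\in(0,1)$,

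$$\|Kx-x\|\le(1+L)\|Fx\|,\qquad\|Kx-p\|\le L^2\|x-p\|.\tag{2.8}$$

The next estimate remains useful when $K$ is not quasi-nonexpansive. It tracks the squared residual, a device familiar from the last-iterate analysis of extragradient methods [18].

**Lemma 2.4** *Let $T\in\mathcal Q_{L,1}$, $p\in\operatorname{Fix}(T)$, $\gamma^*<\gamma<1/(1+L)$ and $k=\gamma L$. Suppose that $0<\hat\beta<\beta<\gamma$ and $\beta-\hat\beta\le k^2(\gamma-\hat\beta)$. Put*
$$c=\frac{(\beta-\hat\beta)(1-k)}{1+L},\qquad\lambda=1-\frac{\hat\beta}\beta,\qquad w=\beta\psi_2(\hat\beta,\gamma).$$
*Then, for all $x,x'\in H$,*

$$\|Kx-p\|^2+c\|Fx'\|^2\le\|x-p\|^2+(c-w)\|Fx\|^2+\lambda\|x'-Kx\|^2.\tag{2.9}$$

*Proof* Keep $a,y,d$ from the preceding proof and set
$$g=d-(1-k)a,\qquad\Delta=x'-x,\qquad\tau=Tx'-Tx.$$
Then $Tx-Ty=g-ka$, $Fx'=a+\Delta-\tau$ and $x'-Kx=\Delta+\beta d$. The Lipschitz condition at the pairs $(x,y)$ and $(x',y)$ gives, respectively,

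$$J:=2k\langle a,g\rangle-\|g\|^2\ge0,\qquad J\ge-2k\langle a,L\Delta+\tau\rangle-L^2\|\Delta\|^2+\|\tau\|^2+2\langle g,\tau\rangle.\tag{2.10}$$

By (2.7), the right side of (2.9) minus its left side is at least
$$\Xi=2\beta\gamma\langle a,d-\gamma a\rangle-\beta^2\|d\|^2+\lambda\|\Delta+\beta d\|^2-c\big(\|a+\Delta-\tau\|^2-\|a\|^2\big)-w\|a\|^2.$$
Substituting $d=(1-k)a+g$ and using $\lambda\beta=\beta-\hat\beta$, we obtain
$$\begin{aligned}\Xi={}&\frac{\beta(\gamma-\hat\beta+k\hat\beta)}kJ+\frac{\beta(\gamma-\hat\beta)}k\|g\|^2+2(\beta-\hat\beta)\langle(1-k)a+g,\Delta\rangle\\&+\lambda\|\Delta\|^2-2c\langle a,\Delta-\tau\rangle-c\|\Delta-\tau\|^2.\end{aligned}$$

Since $\gamma>\gamma^*$, we have $1<2\gamma+k^2\le\gamma+2k$. Since $\beta<\gamma$, we have $\beta-\hat\beta\le\beta(\gamma-\hat\beta)/\gamma$. Therefore
$$c\le\beta(\gamma-\hat\beta)\frac{1-k}{\gamma+k}\le\beta(\gamma-\hat\beta).$$
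As $J\ge0$, we may lower the coefficient of $J$ to $c/k$ and then apply the second inequality in (2.10). All terms containing $a$ cancel, because $c(1+L)=(\beta-\hat\beta)(1-k)$. With $\nu=\frac{1-k}{k(1+L)}$, what remains is

$$\begin{aligned}\Xi\ge\lambda\|\Delta\|^2&+\Big[\frac{\beta(\gamma-\hat\beta)}k\|g\|^2+2(\beta-\hat\beta)\langle g,\Delta+\nu\tau\rangle\Big]\\&-c\Big[\|\Delta-\tau\|^2-\frac{\|\tau\|^2}k+\frac{L}{\gamma}\|\Delta\|^2\Big].\end{aligned}\tag{2.11}$$

We have $\|\Delta+\nu\tau\|\le(1+\nu L)\|\Delta\|\le\|\Delta\|/k$. Completing the square in $g$ shows that the first bracket in (2.11) is at least
$$-\lambda k\,\frac{\beta-\hat\beta}{\gamma-\hat\beta}\,\|\Delta+\nu\tau\|^2\ge-\lambda k\|\Delta\|^2.$$
Next, $\|\Delta-\tau\|^2\le\|\Delta\|^2/(1-k)+\|\tau\|^2/k$ and $c\le\lambda\gamma(1-k)/(1+L)$. Hence $c$ times the second bracket is at most
$$\lambda\,\frac{\gamma+L(1-k)}{1+L}\|\Delta\|^2\le\lambda(1-k)\|\Delta\|^2,$$
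where we used $\gamma<1-k$. Thus $\Xi\ge0$. □

The last lemma supplies the extremal mappings. We regard $\mathbb C$ as a real Hilbert plane.

**Lemma 2.5** *Let $\beta,\gamma,\theta\in(0,1)$ and $t\in(-L,L)$ satisfy $\Phi(t;\theta\beta,\gamma)<0$. Then there is a positively homogeneous $T\in\mathcal Q_{L,\kappa}$ on $\mathbb C$, with $\operatorname{Fix}(T)=\{0\}$, such that $m=K(1)$ satisfies*

$$(1-\theta)\operatorname{Re}m+\theta|m|>1.\tag{2.12}$$

*If $\kappa=1$ and $t<1$, then $T$ can be chosen in $\mathcal P_L$.*

*Proof* Put $\rho=(\kappa-1)/2$. Let $\sigma=2(1-t)$ if $\kappa=1$ and $t<1$, and let $\sigma=0$ otherwise. For small $\varepsilon>0$, let $q$ be the continuous $2\pi$-periodic function that is affine on $[\pi/2,3\pi/2]$ and satisfies
$$q(\omega)=\varepsilon+(1-t)\max\{-2\varepsilon,\min\{\omega,2\varepsilon\}\}\qquad(|\omega|\le\pi/2).$$
Then $q=O(\varepsilon)$ uniformly. Its slope is $0$ or $1-t$ on $[-\pi/2,\pi/2]$, and is $-4(1-t)\varepsilon/\pi$ on $[\pi/2,3\pi/2]$. Define
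$$f(\omega)=\frac{\varepsilon^3+iq(\omega)}{1-\rho(\varepsilon^3+iq(\omega))},\qquad G(z)=\min\{\operatorname{Re}z,0\}+i\operatorname{Im}z,$$
and set $T=I-F$, where
$$Fz=f(\arg z)\,z+\sigma\varepsilon G(z),\qquad F0=0.$$
The mapping $F$ is continuous and positively homogeneous, and it is smooth off finitely many rays.

*The Lipschitz constant.* Off those rays, with $e=iz/|z|$,
$$T'(z)h=h-q'(\arg z)\langle h,e\rangle e+O(\varepsilon)|h|.$$
Thus $\|T'(z)\|\le\max\{1,|t|\}+O(\varepsilon)\le L$ for small $\varepsilon$. Integration along segments, together with continuity, shows that $T$ is $L$-Lipschitz.

*The class of $T$.* Suppose that $\sigma=0$. We have $f\ne0$ and $\operatorname{Re}(1/f)\ge-\rho$. Hence $\operatorname{Fix}(T)=\{0\}$ and
$$\langle Fz,z\rangle=\operatorname{Re}(1/f)\,|Fz|^2\ge-\rho|Fz|^2,$$
which is (2.1). Demiclosedness is automatic for a continuous mapping in finite dimensions.

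Suppose instead that $\sigma=2(1-t)>0$, so that $\rho=0$. Then
$$\langle F'(z)h,h\rangle=\varepsilon^3|h|^2+q'(\arg z)\langle h,e\rangle^2+\sigma\varepsilon\langle G'(z)h,h\rangle.$$
In the right half-plane the last two terms are nonnegative. In the left half-plane $G'=I$ and $q'\ge-\sigma\varepsilon$. So $F$ is strongly monotone, which gives $T\in\mathcal P_L$ and $\operatorname{Fix}(T)=\{0\}$.

*The value of $K(1)$.* Put $s=1-\gamma+\gamma t$. We have $f=iq-\rho q^2+O(\varepsilon^3)$ and $G(1)=0$. Hence
$$a=F(1)=i\varepsilon-\rho\varepsilon^2+O(\varepsilon^3),\qquad y=1-\gamma a=1-i\gamma\varepsilon+\gamma\rho\varepsilon^2+O(\varepsilon^3).$$
It follows that $\arg y=-\gamma\varepsilon+O(\varepsilon^3)$ and $q(\arg y)=s\varepsilon+O(\varepsilon^3)$. Therefore
$$f(\arg y)\,y=is\varepsilon+(\gamma s-\rho s^2)\varepsilon^2+O(\varepsilon^3).$$
The term $\sigma\varepsilon G(y)$ is purely imaginary and is $O(\varepsilon^2)$. So $d=\gamma a+Fy$ satisfies
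$$\operatorname{Re}d=\big(\gamma s-\rho(\gamma+s^2)\big)\varepsilon^2+O(\varepsilon^3),\qquad\operatorname{Im}d=(1+\gamma t)\varepsilon+O(\varepsilon^2).$$
Finally, $m=1-\beta d$ and $|m|=\operatorname{Re}m+\frac12(\operatorname{Im}m)^2+O(\varepsilon^4)$. Thus
$$(1-\theta)\operatorname{Re}m+\theta|m|=1-\frac\beta2\,\Phi(t;\theta\beta,\gamma)\,\varepsilon^2+O(\varepsilon^3).$$
This exceeds $1$ for small $\varepsilon$. □

## 3 Main results

In this section, unless stated otherwise, $S:H_2\to H_2$ is quasi-nonexpansive, $I-S$ is demiclosed at zero, and $\Gamma\ne\emptyset$. We keep the notation $F=I-T$. The algorithm is that of [5], except that $\delta$ may depend on $n$.

**Algorithm 3.1** Choose $u,x_0\in H_1$, numbers $\alpha_n,\beta_n,\gamma_n\in(0,1)$ and $\delta_n>0$. For $n\ge0$, compute

$$\begin{cases}u_n=P_C\big[\alpha_nu+(1-\alpha_n)(x_n-\delta_nA^*(I-SP_Q)Ax_n)\big],\\x_{n+1}=K_nu_n,\end{cases}\tag{3.1}$$

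where $K_n$ is the operator (1.2) with parameters $\beta_n,\gamma_n$.

We write $\theta_n=\delta_n\|A\|^2$, and $\theta=\delta\|A\|^2$ when $\delta_n\equiv\delta$.

**Theorem 3.2** *Let $T\in\mathcal Q_{L,\kappa}$. Assume (C1), (C2) and*

(C4) $\delta_n(1-\theta_n)/\alpha_n\to+\infty$;

(C5) $\beta_n\varphi(\beta_n,\gamma_n)/\alpha_n\to+\infty$.

*Then $\Gamma$ is closed and convex, and the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $P_\Gamma u$. If $T\in\mathcal P_L$, then $\varphi$ may be replaced by $\psi$ in (C5).*

*Proof* By (C5) and the observation after Lemma 2.3, $\Gamma$ is closed and convex. Put $p=P_\Gamma u$. We consider only large $n$, so that $\theta_n<1$.

*Step 1: the first line of (3.1).* This computation follows [5]. Set
$$z_n=P_QAx_n,\quad r_n=Ax_n-Sz_n,\quad v_n=x_n-\delta_nA^*r_n,\quad y_n=\alpha_nu+(1-\alpha_n)v_n.$$
By quasi-nonexpansiveness and (2.2), $\|Sz_n-Ap\|^2\le\|Ax_n-Ap\|^2-\|z_n-Ax_n\|^2$. Equivalently,
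$$2\langle Ax_n-Ap,r_n\rangle\ge\|r_n\|^2+\|z_n-Ax_n\|^2.$$
Since $\|v_n-x_n\|^2\le\theta_n\delta_n\|r_n\|^2$, it follows that

$$\|v_n-p\|^2\le\|x_n-p\|^2-\delta_n(1-\theta_n)\|r_n\|^2-\delta_n\|z_n-Ax_n\|^2.\tag{3.2}$$

Define
$$D_n=\delta_n(1-\theta_n)\|r_n\|^2+\delta_n\|z_n-Ax_n\|^2+\|u_n-y_n\|^2,$$
$$\xi_n=\min\big\{\|u-p\|^2,\ 2\langle u-p,y_n-p\rangle\big\}.$$
Convexity of $\|\cdot\|^2$ and (2.3) give $\|y_n-p\|^2\le(1-\alpha_n)\|v_n-p\|^2+\alpha_n\xi_n$. Combining this with (2.2) and (3.2), we obtain

$$\|u_n-p\|^2\le(1-\alpha_n)\big(\|x_n-p\|^2-D_n\big)+\alpha_n\xi_n.\tag{3.3}$$

*Step 2: a convergence criterion.* This is a standard subsequence argument; compare [19]. Suppose that $\{x_n\}$ is bounded and that numbers $E_n,R_n\ge0$ satisfy

$$E_{n+1}\le(1-\alpha_n)E_n+\alpha_n\xi_n-R_n+o(\alpha_n).\tag{3.4}$$

Suppose also that, along every subsequence on which $R_n/\alpha_n$ is bounded,

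$$\|r_n\|+\|z_n-Ax_n\|+\|u_n-y_n\|+\|Fu_n\|\to0.\tag{3.5}$$

We claim that $E_n\to0$.

By Lemma 2.2, it suffices to show that $\limsup(\xi_n-R_n/\alpha_n)\le0$. If this fails, then $\xi_n-R_n/\alpha_n\ge\epsilon>0$ along a subsequence. On that subsequence $R_n/\alpha_n\le\|u-p\|^2$, so (3.5) holds. By (3.2), $\{v_n\}$ and $\{y_n\}$ are bounded, and we may assume $y_n\rightharpoonup z$. Moreover,
$$\|y_n-x_n\|\le\alpha_n\|u-v_n\|+\|r_n\|/\|A\|\to0.$$
Hence $u_n\rightharpoonup z$, $z_n\rightharpoonup Az$ and $z_n-Sz_n\to0$. Weak closedness of $C$ and $Q$, together with the two demiclosedness assumptions, gives $z\in\Gamma$. But $2\langle u-p,z-p\rangle\ge\epsilon$, which contradicts (2.2). The claim follows.

*Step 3: conclusion.* Put
$$E_n=\|x_n-p\|^2,\qquad R_n=(1-\alpha_n)D_n+\beta_n\varphi(\beta_n,\gamma_n)\|Fu_n\|^2,$$
with $\psi$ in place of $\varphi$ for the last assertion of the theorem. For large $n$ we have $R_n\ge0$. Lemma 2.3 and (3.3) give (3.4) without the $o(\alpha_n)$ term. In particular $E_{n+1}\le\max\{E_n,\|u-p\|^2\}$, so $\{x_n\}$ is bounded. Conditions (C1), (C4) and (C5) give (3.5) along every subsequence on which $R_n/\alpha_n$ is bounded. By Step 2, $x_n\to p$. □

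The next result does not require $K_n$ to be quasi-nonexpansive.

**Proposition 3.3** *Let $T\in\mathcal Q_{L,1}$, let $\delta_n\equiv\delta$ with $\theta<1$, and assume (C1) and (C2). Suppose that there are constants $c,w>0$ and $\lambda\in[0,1-\theta)$ such that every $K_n$ satisfies (2.9) for all $x,x'\in H_1$, with $p=P_\Gamma u$. Then $x_n\to P_\Gamma u$.*

*Proof* The set $\Gamma$ is closed and convex because $\kappa=1$. Steps 1 and 2 above therefore remain valid. Decreasing $w$ if necessary, we may assume $w\le c$. For $n\ge0$ put
$$E_{n+1}=\|u_n-p\|^2+(c-w/2)\|Fu_n\|^2.$$
Applying (2.9) to $K_{n-1}$, with $x=u_{n-1}$ and $x'=u_n$, gives

$$\|x_n-p\|^2+c\|Fu_n\|^2\le E_n-\frac w2\|Fu_{n-1}\|^2+\lambda\|u_n-x_n\|^2.\tag{3.6}$$

By the triangle and Cauchy–Schwarz inequalities,

$$\begin{aligned}\|u_n-x_n\|&\le\|u_n-y_n\|+\sqrt{\theta\delta}\,\|r_n\|+\alpha_n\|u-v_n\|\\&\le\sqrt{\frac{D_n}{1-\theta}}+\alpha_n\|u-v_n\|.\end{aligned}\tag{3.7}$$

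By (3.2) and (2.8), $\|v_n-p\|\le\|x_n-p\|\le L^2\sqrt{E_n}$. Since $\lambda<1-\theta$, there are constants $\eta,M>0$ such that

$$\lambda\|u_n-x_n\|^2\le(1-\eta)D_n+M\alpha_n^2(1+E_n).\tag{3.8}$$

For large $n$ we have $c-w/2\le(1-\alpha_n)c$. Then (3.3), (3.6) and (3.8) yield
$$E_{n+1}\le(1-\alpha_n)E_n+\alpha_n\xi_n-R_n+M\alpha_n^2(1+E_n),$$
where
$$R_n=(1-\alpha_n)\Big(\frac w2\|Fu_{n-1}\|^2+\eta D_n\Big).$$
Once $M\alpha_n\le1/2$, this gives $E_{n+1}\le\max\{E_n,\,1+2\|u-p\|^2\}$. Hence $\{E_n\}$ and $\{x_n\}$ are bounded, and (3.4) holds.

If $R_n/\alpha_n$ is bounded along a subsequence, then $D_n\to0$ and $Fu_{n-1}\to0$ along it. By (3.7) and (2.8), $u_n-u_{n-1}\to0$, so $Fu_n\to0$ as well. Thus (3.5) holds. Step 2 gives $E_n\to0$, and therefore $x_n\to p$. □

**Proposition 3.4** *Let $\beta,\gamma,\theta\in(0,1)$ and $\varphi(\theta\beta,\gamma)<0$. Then there is a planar problem (1.1) with $T\in\mathcal Q_{L,\kappa}$, $S$ a rotation, $A=I$ and $\Gamma=\{0\}$, and there are $u,x_0$, such that Algorithm 3.1 with $(\beta_n,\gamma_n,\delta_n)\equiv(\beta,\gamma,\theta)$ satisfies $\|x_n\|\to\infty$ whenever (C1) holds. If $\psi_2(\theta\beta,\gamma)<0$, the same conclusion holds with $T\in\mathcal P_L$.*

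*Proof* By continuity, there is $t\in(-L,L)$ with $\Phi(t;\theta\beta,\gamma)<0$. For the second assertion take $\kappa=1$; by (2.5), we can choose $t<1$ close to $-L$. Let $T$ and $m$ be given by Lemma 2.5, and let $\Lambda>1$ be the left side of (2.12). Take
$$H_1=H_2=Q=\mathbb C,\qquad C=\mathbb R,\qquad Sz=\frac{\bar m}{|m|}z,\qquad u=0,\qquad x_0=m.$$
If $x_n=\zeta m$ with $\zeta>0$, then
$$u_n=(1-\alpha_n)\zeta\operatorname{Re}\big((1-\theta)m+\theta|m|\big)=(1-\alpha_n)\Lambda\zeta.$$
Positive homogeneity gives $x_{n+1}=(1-\alpha_n)\Lambda x_n$. The conclusion follows from (C1). □

We call a nonempty compact set $\Omega\subset(0,1)^2$ *admissible* for a class of mappings if the theorem of [5] holds for that class with (C3) replaced by $(\beta_n,\gamma_n)\in\Omega$. Explicitly, (1.3) must converge strongly to the point of $\Gamma$ nearest to $u$ for

* every consistent problem (1.1) with $T$ in the class and $S$ nonexpansive;
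* all $u,x_0\in H_1$ and all $\delta\in(0,1/\|A\|^2)$;
* all $\{\alpha_n\}$ satisfying (C1) and (C2), and all sequences $(\beta_n,\gamma_n)$ in $\Omega$.

**Theorem 3.5** *Let $L>1$. A nonempty compact set $\Omega\subset(0,1)^2$ is admissible for $\mathcal P_L$ if and only if every $(\beta,\gamma)\in\Omega$ satisfies (1.4). In that case convergence also holds for every quasi-nonexpansive $S$ with $I-S$ demiclosed at zero.*

*Proof* *Sufficiency.* Assume that $\psi_1>0$ and $\psi_2\ge0$ on $\Omega$. Fix $\theta\in(0,1)$ and put $\lambda=(1-\theta)/2$. We find $c,w>0$ such that (2.9) holds for all pairs in $\Omega$. Proposition 3.3 then applies.

By (2.4), every zero of $\psi$ in $\Omega$ lies in the open set
$$U=\{(\beta,\gamma):\ 0<\beta<\gamma,\ \gamma^*<\gamma<1/(1+L)\}.$$
By compactness there is $\mu>0$ such that the compact, possibly empty, set $\Omega'=\Omega\cap\{\psi\le\mu\}$ is contained in $U$.

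For $(\beta,\gamma)\in\Omega'$ put
$$\hat\beta=\beta-\frac{c(1+L)}{1-\gamma L}.$$
If $c>0$ is small enough, then throughout $\Omega'$ the hypotheses of Lemma 2.4 hold and $1-\hat\beta/\beta\le\lambda$. Moreover,
$$\beta\psi_2(\hat\beta,\gamma)=\beta\psi_2(\beta,\gamma)+c\beta(1+L)(1-\gamma L)$$
has a positive lower bound on $\Omega'$. So (2.9) holds on $\Omega'$ with a common $w>0$.

For $(\beta,\gamma)\in\Omega\setminus\Omega'$, Lemma 2.3 gives
$$\|Kx-p\|^2\le\|x-p\|^2-\beta\mu\|Fx\|^2.$$
By (2.8),
$$\|Fx'\|\le\big(1+(1+L)^2\big)\|Fx\|+(1+L)\|x'-Kx\|.$$
Since $\beta$ is bounded away from zero on $\Omega$, all small $c$ satisfy
$$c\|Fx'\|^2\le\tfrac12\beta\mu\|Fx\|^2+\lambda\|x'-Kx\|^2.$$
Choose $c$ small enough for both parts of $\Omega$, and then $w>0$ small enough. This proves sufficiency.

*Necessity.* It suffices to consider constant parameters $(\beta,\gamma)\in\Omega$. If $\psi_2(\beta,\gamma)<0$, then $\psi_2(\theta\beta,\gamma)<0$ for some $\theta\in(0,1)$, and Proposition 3.4 gives a divergent sequence.

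Now suppose that $\psi_1(\beta,\gamma)\le0$. We use the usual planar rotation example. Let $C=Q=\mathbb C$, $A=S=I$ and $Tz=(1+i\sqrt{L^2-1})z$. Then $T\in\mathcal P_L$ and $\Gamma=\{0\}$. The operator $K$ is multiplication by a number $m$ with

$$m=1-\beta\gamma(L^2-1)+i\beta(1+\gamma)\sqrt{L^2-1},\qquad|m|^2=1-\beta(L^2-1)\psi_1(\beta,\gamma).\tag{3.9}$$

If $\psi_1<0$, take $u=0$ and $x_0=1$. Then $x_{n+1}=(1-\alpha_n)mx_n$, and $|x_n|\to\infty$.

If $\psi_1=0$, then $|m|=1$. With $u=1$ the iteration becomes

$$x_{n+1}=m\big(\alpha_n+(1-\alpha_n)x_n\big).\tag{3.10}$$

We choose irregular weights, in the spirit of Suzuki's proof [20] that (C1) and (C2) do not suffice for Halpern's iteration. The set $N=\{n:\operatorname{Re}m^{-n}\ge1/2\}$ is infinite. Put $\alpha_n=1/(j+1)$ if $n$ is the $j$th element of $N$, $j\ge1$, and put $\alpha_n=2^{-n-1}$ if $n\notin N$. Then (C1) and (C2) hold. By (3.10), the numbers
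$$E_n=\max\{0,\ 1/2-\operatorname{Re}(m^{-n}x_n)\}$$
satisfy $E_{n+1}\le(1-\alpha_n)E_n+2^{-n}$. Lemma 2.2 gives $E_n\to0$. Hence $\liminf|x_n|\ge1/2$, and $x_n$ does not converge to $0$. □

Under (C3), the pairs $(\beta_n,\gamma_n)$ lie in $[a,c]\times[c,b]$. On this set $\beta\le\gamma<\gamma^*$, so (2.4) gives $\psi_1\ge\psi_2\ge\psi_2(\gamma,\gamma)>0$. Theorem 3.5 therefore contains the main theorem of [5].

**Theorem 3.6** *Let $L>1$ and $\kappa\ge0$.*

(i) *A nonempty compact set $\Omega\subset(0,1)^2$ is admissible for $\mathcal Q_{L,\kappa}$ if $\varphi>0$ on $\Omega$, and only if $\varphi\ge0$ on $\Omega$.*

(ii) *If $\kappa>1$, an admissible set for $\mathcal Q_{L,\kappa}$ exists if and only if*

$$\kappa(\kappa-1)+L^2(\kappa-1)^2<1.\tag{3.11}$$

*In that case one may take the constant parameters $\gamma=1-1/\kappa$ and any sufficiently small $\beta>0$.*

*Proof* Part (i) follows from Theorem 3.2, and from Proposition 3.4 with $\theta$ close to $1$.

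For (ii), put $\eta=\kappa-1$ and $r=1/\gamma-1-1/\eta$. Completing the square gives
$$\Phi(t;0,\gamma)=\eta\gamma^2\big[\eta^{-2}-\eta^{-1}-1-r-(r+t)^2\big],$$
and so
$$\varphi(0,\gamma)=\eta\gamma^2\big[\eta^{-2}-\eta^{-1}-1-r-(|r|+L)^2\big].$$
We have $r+(|r|+L)^2\ge L^2$, with equality at $r=0$, that is, at $\gamma=1-1/\kappa$. Thus $\varphi(0,\gamma)>0$ for some $\gamma\in(0,1)$ if and only if $\eta^{-2}-\eta^{-1}-1>L^2$. This is (3.11). If it holds, then $\varphi(\beta,1-1/\kappa)>0$ for small $\beta$, and (i) applies.

If (3.11) fails, then for each $\gamma$ there is $t\in[-L,L]$ with $\Phi(t;0,\gamma)\le0$. This inequality is strict when $1+\gamma t=0$, since then $\Phi(t;0,\gamma)=-2\gamma^2-\eta(\gamma+\gamma^2)$. Hence $\varphi(\beta,\gamma)<0$ for every $\beta>0$. By (i), no set is admissible. □

The threshold (3.11) is a limit of algorithm (1.3). For large $L$, the inner-loop methods of [13, 14] tolerate larger $\kappa$ for a single equation.

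We next prescribe $\delta$. For $\gamma<1/(1+L)$ write
$$B(\gamma)=\frac{2\gamma(1-\gamma-\gamma L)}{(1-\gamma L)^2}.$$

**Theorem 3.7** *Let $\beta_n\equiv\beta$, $\gamma_n\equiv\gamma$ and $\theta_n\equiv\theta\in(0,1)$, and assume (C1) and (C2). Suppose that*

$$\gamma^*<\gamma<\frac1{1+L},\qquad0<\beta<\gamma^3L^2+(1-\gamma^2L^2)B(\gamma).\tag{3.12}$$

(i) *If $\theta\beta<B(\gamma)$, then $x_n\to P_\Gamma u$ for every $T\in\mathcal Q_{L,1}$.*

(ii) *If $\theta\beta>B(\gamma)$, then $\|x_n\|\to\infty$ for some $u,x_0$ and some consistent planar problem with $T\in\mathcal P_L$ and $S$ nonexpansive.*

*Proof* By (2.4), $B(\gamma)<\gamma$, and hence $\beta<\gamma$. In case (i), choose $\hat\beta$ with
$$\theta\beta<\hat\beta<\min\{\beta,B(\gamma)\},$$
so close to the upper bound that $\beta-\hat\beta\le\gamma^2L^2(\gamma-\hat\beta)$. This is possible by (3.12) and $\beta<\gamma$. Lemma 2.4 then gives (2.9) with $c,w>0$ and $\lambda<1-\theta$, so Proposition 3.3 applies.

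In case (ii), $\psi_2(\theta\beta,\gamma)<0$, and Proposition 3.4 applies. □

**Remark 3.8** Consider the class $\mathcal P_L$, constant parameters and one prescribed $\theta\in(0,1)$. The counterexamples for $\psi_1\le0$ work for every $\theta$. So does Proposition 3.4 when $\gamma\ge1/(1+L)$. If $\gamma\le\gamma^*$ and $\psi_1>0$, then $\psi_2>0$ by (2.4), and the algorithm converges. The only pairs we leave undecided have $\gamma^*<\gamma<1/(1+L)$ and $\psi_1>0$, and satisfy one of the following:

* $\theta\beta=B(\gamma)$;
* $\theta\beta<B(\gamma)$, but the bound on $\beta$ in (3.12) fails.

The endpoint $\theta=1$ cannot be allowed under (C1) and (C2) alone. Indeed, the data $C=Q=\mathbb R$, $A=T=I$, $S=-I$, $\delta=1$ and $u=-1$ give (3.10) with $m=-1$.

We now let the parameters vanish. They can then be chosen without knowing $L$ or $\|A\|$.

**Corollary 3.9** *Assume (C1), (C2), $\gamma_n\to0$ and $\delta_n\to0$.*

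(i) *Suppose that*

$$\frac{\alpha_n}{\delta_n}\to0,\qquad\frac{\alpha_n}{\beta_n\gamma_n}\to0,\qquad\limsup_{n\to\infty}\frac{\beta_n}{\gamma_n}<2.\tag{3.13}$$

*Then $x_n\to P_\Gamma u$ for every $A$, every $L>1$ and every $T\in\mathcal Q_{L,1}$.*

(ii) *Suppose that the three ratios in (3.13) have limits in $[0,\infty]$ and that the last limit is not $2$. If $x_n\to P_\Gamma u$ for all $u,x_0$ and all consistent problems with $T$ a Lipschitz pseudocontraction and $S$ nonexpansive, then (3.13) holds.*

*In particular, let $\alpha_n=(n+2)^{-a}$, $\beta_n=(n+2)^{-b}$, $\gamma_n=(n+2)^{-c}$ and $\delta_n=(n+2)^{-d}$, with $0<a\le1$ and $b,c,d>0$. Convergence holds for all the problems in (ii) if and only if*
$$c\le b,\qquad b+c<a,\qquad d<a.$$

*Proof* (i) By (2.5), $\varphi(\beta_n,\gamma_n)=\gamma_n\big(2-\beta_n/\gamma_n+o(1)\big)$ for each fixed $L$. Hence (C4) and (C5) hold, and Theorem 3.2 applies.

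(ii) We use three problems, each with $A=I$ and $\Gamma=\{0\}$.

Suppose first that $\delta_n=O(\alpha_n)$. On $\mathbb R$ take $C=Q=\mathbb R$, $T=I$, $S=0$ and $u=1$. If $x_n\to0$, then
$$x_{n+1}-x_n=\alpha_n(1-x_n)-(1-\alpha_n)\delta_nx_n=\alpha_n(1+o(1)).$$
This contradicts (C2).

Suppose next that $\beta_n\gamma_n=O(\alpha_n)$. On $\mathbb C$ take $C=\mathbb R$, $Q=\mathbb C$, $S=I$, $Tz=(1+i)z$ and $u=1$. By (3.9), the numbers $\zeta_n=\operatorname{Re}x_n$ satisfy
$$\zeta_{n+1}=(1-\beta_n\gamma_n)\big(\alpha_n+(1-\alpha_n)\zeta_n\big).$$
If $\zeta_n\to0$, then $\zeta_{n+1}-\zeta_n=\alpha_n(1+o(1))$, again contradicting (C2). So the first two limits in (3.13) are zero.

Finally, suppose that $\lim\beta_n/\gamma_n>2$. Change the last problem by taking $C=\mathbb C$, $u=0$ and $x_0=1$. Then $x_n\ne0$ for all $n$, and (3.9) gives
$$|x_{n+1}|^2\ge(1-\alpha_n)^2\big(1+\beta_n(\beta_n-2\gamma_n)\big)|x_n|^2.$$
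Since $\alpha_n=o(\beta_n\gamma_n)$, the right side is at least $|x_n|^2$ for large $n$. Hence $x_n\not\to0$. □

The mapping $S$ can be generalized as well by giving it its own Ishikawa step, as in [7].

**Corollary 3.10** *Let $T\in\mathcal Q_{L,\kappa}$, $S\in\mathcal Q_{L',\kappa'}$ and $\Gamma\ne\emptyset$. Let $\beta',\gamma'\in(0,1)$ be such that the function $\varphi$ formed with $L',\kappa'$ is positive at $(\beta',\gamma')$. In (3.1), replace $S$ by*
$$\widetilde S=(1-\beta')I+\beta'S\big((1-\gamma')I+\gamma'S\big).$$
*Under (C1), (C2), (C4) and (C5), we have $x_n\to P_\Gamma u$. For $u=0$, the limit is the solution of least norm.*

*Proof* By Lemma 2.3, $\widetilde S$ is quasi-nonexpansive and $\operatorname{Fix}(\widetilde S)=\operatorname{Fix}(S)$. If $z_j\rightharpoonup z$ and $z_j-\widetilde Sz_j\to0$, then (2.6) gives $z_j-Sz_j\to0$, so $z\in\operatorname{Fix}(S)$. Thus $I-\widetilde S$ is demiclosed at zero, and Theorem 3.2 applies. □

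**Example 3.11** In each case below, assume (C1), (C2), $\Gamma\ne\emptyset$ and constant parameters with $\theta\in(0,1)$.

(a) Let $T\in\mathcal P_2$ and $\gamma=1/10$. Condition (C3) requires $\beta<1/10$. By Theorem 3.5, the exact condition for this class is $\beta<5/31$.

(b) Let $T\in\mathcal P_2$ and $\gamma=8/25$. Since $\gamma>\gamma^*\approx0.309$, condition (C3) allows no $\beta$. By Theorem 3.5, the pair $(\beta,\gamma)$ is admissible exactly when $\beta\le16/81$. The larger value $\beta=6/25$ satisfies (3.12). For this value, Theorem 3.7 gives convergence when $\delta\|A\|^2<200/243$, and a divergent instance when $\delta\|A\|^2>200/243$.

(c) On $\mathbb C$, the mapping $Tz=(11/10+i)z$ is not quasi-pseudocontractive, because $\langle Tz,z\rangle>|z|^2$ for $z\ne0$. It belongs to $\mathcal Q_{L,\kappa}$ with $L=3/2$ and $\kappa=6/5$. For this class,
$$\varphi\Big(\beta,\frac16\Big)=\frac{67}{720}-\frac{25}{16}\beta.$$
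Hence, by Theorem 3.2, algorithm (1.3) with $\gamma=1/6$ and $\beta=1/20$ converges strongly to $P_\Gamma u$ for every mapping in the class.
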